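\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{The Maximal Risk of Sparse Estimators,\\ or Contiguity by an Integrating Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leeb and P\"otscher (2008) proved that, in a linear regression whose errors have
finite Fisher information, the maximal risk of every sparse estimator tends to
the supremum of the loss function. Their argument rests on a contiguity property
which they take from the theory of local asymptotic normality. We give a short,
self-contained proof of the full theorem. It consists of differentiating the
density of the sample along a line segment and bounding one exponential moment.
No likelihood ratio is formed, and neither differentiability in quadratic mean,
nor the central limit theorem, nor any of Le Cam's lemmas is used. The same
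computation gives a lower bound for the risk at each sample size.

\textit{AMS 2020 Subject Classifications}: Primary 62J07, 62C20; secondary 60G30,
62F12

\textit{Key words and phrases}: sparsity, oracle property, maximal risk,
contiguity, Fisher information, integrating factor
\end{abstract}

\section{Introduction}

An estimator of a regression parameter is called sparse if, with probability
tending to one, it returns an exact zero for each coefficient that vanishes.
Familiar instances are Hodges' estimator, least squares after consistent model
selection, and suitably tuned penalized methods such as the SCAD estimator of Fan
and Li (2001). Sparsity underlies the ``oracle property'' of these procedures.
Its cost was identified by Leeb and P\"otscher (2008, Theorem 2.1): for every
nonnegative loss, the maximal risk of a sparse estimator converges to the
supremum of that loss. For related results on model selection see Yang (2005),
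and for an elementary analysis of a particular family of Hodges-type estimators
see Wu and Zhou (2016).

Leeb and P\"otscher observe that a sparse estimator equals zero with probability
tending to one when the parameter is zero, and that the theorem follows at once
if this persists at parameters of order $n^{-1/2}$. All of the difficulty lies in
this persistence, that is, in contiguity, for which they refer to the local
asymptotic normality results of Koul and Wang (1984) and H\'ajek and \v{S}id\'ak
(1967). The classical argument behind this reference has five stages. One
differentiates the square root of the error density in quadratic mean,
approximates a sum of root likelihood ratios by a sum of scores, applies the
central limit theorem, passes to the log-likelihood ratio by Le Cam's second
lemma, and concludes by Le Cam's first lemma. One can use instead the criterion
of Oosterhoff and van Zwet (1979) for product measures. A complete proof then has
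to establish that criterion, and to derive its conditions on Hellinger distances
and on tails of likelihood ratios from the finiteness of the information. For
normal errors there is a quick way, namely the Cauchy--Schwarz inequality applied
to the likelihood ratio, as in the constrained risk inequalities of Brown and Low
(1996) and Duchi and Ruan (2018). But this does not cover the theorem. [The error
density proportional to $\max(9-x^{2},0)^{3}$ meets all of its assumptions,
although no nontrivial translate of this distribution is absolutely continuous
with respect to the original.]

In this note we replace all five stages by two elementary inequalities. The first
says that shifting the sample multiplies the probability of an event by at most
$e^{K}$, apart from an error equal to $e^{K}$ times the expected excess of the
score over the level $K$. The second says that, for the shifts in question, this
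expected excess is asymptotically at most a constant times $e^{-2K}$. It only
remains to let $K$ grow.

The ingredients have antecedents. The first inequality comes from the integrating
factor familiar from Gronwall's lemma. The idea that the tails of a logarithmic
derivative control the translates of a measure belongs to the theory of
differentiable measures: Skorokhod (1974) showed that exponential integrability
of the logarithmic derivative implies quasi-invariance; see also Scheutzow and
von Weizs\"acker (1998) and Bogachev (2010). In our setting the score is only
square integrable, and we obtain an exponential moment by the standard truncation
of independent summands, as in Fuk and Nagaev (1971). The final passage from
probabilities to risks is that of Leeb and P\"otscher (2008). Our contribution is
the direct proof of contiguity that results from combining the first two devices;
we are not aware of an earlier occurrence of it. Section 2 contains the theorem
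and its entire proof, and Section 3 records what the proof gives at a fixed
sample size.

\section{Maximal Risk of Sparse Estimators}

We adopt the setting of Leeb and P\"otscher (2008) without change. The
observations are
\begin{equation}
y_{t}=x_{t}^{\prime}\theta+\epsilon_{t}\qquad(1\leq t\leq n),  \label{model}
\end{equation}
with unknown $\theta\in\mathbb{R}^{k}$ and fixed vectors $x_{t}\in\mathbb{R}^{k}$
such that $n^{-1}\sum_{t=1}^{n}x_{t}x_{t}^{\prime}$ converges to a positive
definite matrix $Q$. The errors are independent, centered, of unit variance, and
have a common density $f$. Its derivative $\dot f$ is absolutely continuous, and
the information $I=\int_{\{f>0\}}\dot f^{2}/f$ is positive and finite.
Probabilities and expectations under (\ref{model}) are written $P_{n,\theta}$ and
$E_{n,\theta}$, while $P$ and $E$ refer to the error vector
$\epsilon=(\epsilon_{1},\ldots,\epsilon_{n})^{\prime}$. The sparsity condition on
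an estimator $\hat\theta=\hat\theta_{n}(y_{1},\ldots,y_{n})$ is
\begin{equation}
P_{n,\theta}\bigl(\hat\theta_{i}=0\text{ for all }i\text{ with }\theta_{i}=0\bigr)
\rightarrow1\qquad\text{for each }\theta\in\mathbb{R}^{k}.  \label{sparse}
\end{equation}

Let $\psi=-\dot f/f$ on $\{f>0\}$ and $\psi=0$ elsewhere. Then
\begin{equation}
\dot f=-\psi f\ \text{ everywhere},\qquad E\psi(\epsilon_{1})=0,\qquad
E\psi(\epsilon_{1})^{2}=I.  \label{score}
\end{equation}
[A zero of $f$ is a minimum, so $\dot f$ vanishes there. Since
$\int|\dot f|=E|\psi(\epsilon_{1})|\leq I^{1/2}$, the density has limits at
$\pm\infty$. These are zero because $f$ is integrable, whence $\int\dot f=0$.] We
write $z_{+}=\max(z,0)$, and $\|\cdot\|$ and $\|\cdot\|_{\infty}$ for the
Euclidean norm and the maximum norm.

\begin{theorem}[Leeb and P\"otscher (2008)]
If $\hat\theta$ satisfies (\ref{sparse}), then for every measurable
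$l:\mathbb{R}^{k}\rightarrow[0,\infty)$
\begin{equation}
\lim_{n\rightarrow\infty}\ \sup_{\theta\in\mathbb{R}^{k}}
E_{n,\theta}\,l\bigl(n^{1/2}(\hat\theta-\theta)\bigr)
=\sup_{s\in\mathbb{R}^{k}}l(s).  \label{main}
\end{equation}
Thus the limit is infinite for every unbounded loss; in particular,
$\sup_{\theta}E_{n,\theta}[\,n\|\hat\theta-\theta\|^{2}]\rightarrow\infty$.
\end{theorem}

No continuity, symmetry, or monotonicity is required of the loss, and the density
$f$ is allowed to have zeros.

\medskip
\noindent\textbf{Proof of Theorem 2.1:} Let $a\in\mathbb{R}^{n}$ and $K\geq0$.
For $y\in\mathbb{R}^{n}$ put
\[
F(y)=\prod_{t=1}^{n}f(y_{t}),\qquad S(y)=\sum_{t=1}^{n}a_{t}\psi(y_{t}).
\]

\emph{Step 1: shifting an event.} By (\ref{score}) and the product rule, for
$0\leq u\leq1$,
\[
\frac{d}{du}\bigl[e^{-Ku}F(y-ua)\bigr]
=e^{-Ku}\bigl(S(y-ua)-K\bigr)F(y-ua)
\leq\bigl(S(y-ua)-K\bigr)_{+}F(y-ua).
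\]
Integrate over $u\in[0,1]$, and then over $y$ in a Borel set $B$. For each $u$,
the integral of the right-hand side over all of $\mathbb{R}^{n}$ is
$E(S(\epsilon)-K)_{+}$. Hence, by Tonelli's theorem,
\begin{equation}
e^{-K}P(\epsilon+a\in B)\leq P(\epsilon\in B)+E\bigl(S(\epsilon)-K\bigr)_{+}.
\label{shift}
\end{equation}

\emph{Step 2: the excess of the score.} Let $\xi_{t}=a_{t}\psi(\epsilon_{t})$ and
$T=\sum_{t}\min(\xi_{t},1/2)$, so that
$S(\epsilon)=T+\sum_{t}(\xi_{t}-1/2)_{+}$. Since $z_{+}\leq e^{2z}$ and
$z-1/2\leq z^{2}$,
\[
\bigl(S(\epsilon)-K\bigr)_{+}
\leq e^{2(T-K)}+\sum_{t}\xi_{t}^{2}\,\mathbf{1}(\xi_{t}>1/2).
\]
Moreover, $e^{2\min(z,1/2)}\leq1+2z+4z^{2}$ for all real $z$, because
$e^{w}\leq1+w+w^{2}$ for $w\leq1$ and $e<3$. By independence and (\ref{score}),
$Ee^{2T}\leq\prod_{t}(1+4Ia_{t}^{2})\leq e^{4I\|a\|^{2}}$. Therefore
\begin{equation}
E\bigl(S(\epsilon)-K\bigr)_{+}
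\leq e^{4I\|a\|^{2}-2K}+\|a\|^{2}\,\omega(\|a\|_{\infty}),  \label{excess}
\end{equation}
where $\omega(m)=E[\psi(\epsilon_{1})^{2}\,\mathbf{1}(m|\psi(\epsilon_{1})|>1/2)]$.
By dominated convergence, $\omega(m)\rightarrow0$ as $m\rightarrow0$.

\emph{Step 3: the risk.} Fix $s\in\mathbb{R}^{k}$, and take
$\theta_{n}=-n^{-1/2}s$, $a_{t}=x_{t}^{\prime}\theta_{n}$, and
$B=\{y:\hat\theta(y)\neq0\}$. Then
$P(\epsilon\in B)=P_{n,0}(\hat\theta\neq0)\rightarrow0$ by (\ref{sparse}). Also
$\|a\|^{2}=n^{-1}\sum_{t\leq n}(x_{t}^{\prime}s)^{2}\rightarrow s^{\prime}Qs$.
Convergence of these averages forces $(x_{n}^{\prime}s)^{2}=o(n)$, hence
$\max_{t\leq n}(x_{t}^{\prime}s)^{2}=o(n)$, that is,
$\|a\|_{\infty}\rightarrow0$. Now (\ref{shift}) and (\ref{excess}) give
\[
\limsup_{n\rightarrow\infty}P_{n,\theta_{n}}(\hat\theta\neq0)
\leq e^{4Is^{\prime}Qs-K}.
\]
As $K$ is arbitrary, $P_{n,\theta_{n}}(\hat\theta=0)\rightarrow1$. On the event
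$\{\hat\theta=0\}$ we have $n^{1/2}(\hat\theta-\theta_{n})=s$, so
\begin{equation}
E_{n,\theta_{n}}\,l\bigl(n^{1/2}(\hat\theta-\theta_{n})\bigr)
\geq l(s)\,P_{n,\theta_{n}}(\hat\theta=0)\rightarrow l(s).  \label{risk}
\end{equation}
The limit inferior of the maximal risk is thus at least $l(s)$ for every $s$. No
risk exceeds $\sup l$, and (\ref{main}) follows. \hfill$\blacksquare$

\medskip
The proof uses sparsity only at $\theta=0$. It makes no use of the moments of the
errors or of the positivity of $Q$ and $I$, and of the smoothness of $f$ it needs
only that $\dot f$ is continuous.

Step 3 applies to any sequence of Borel sets $B_{n}$ with
$P_{n,0}(B_{n})\rightarrow0$ and shows that
$P_{n,\theta_{n}}(B_{n})\rightarrow0$. This is the contiguity property that Leeb
and P\"otscher quote. A proof of the full theorem cannot make do with less, since
for $k=1$ the theorem implies it. Indeed, given such sets, the estimator
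$\hat\theta=y_{1}\mathbf{1}(y\in B_{n})$ satisfies (\ref{sparse}). Let $l$ be the
indicator of $\{s\}$. Because $y_{1}$ has a density, the risk is zero at every
$\theta\neq\theta_{n}$ and equals $1-P_{n,\theta_{n}}(B_{n})$ at $\theta_{n}$. So
(\ref{main}) yields $P_{n,\theta_{n}}(B_{n})\rightarrow0$.

\section{A Finite Sample Bound for the Risk}

Inequalities (\ref{shift}) and (\ref{excess}) hold for each $n$, and so they
quantify Theorem 2.1. Let $\lambda_{n}$ be the largest eigenvalue of
$n^{-1}\sum_{t\leq n}x_{t}x_{t}^{\prime}$, and let
$\mu_{n}=n^{-1/2}\max_{t\leq n}\|x_{t}\|$. For an arbitrary estimator
$\hat\theta$, sparse or not, and for $\rho>0$, define
\[
\Delta_{n}(\rho)=2e^{2I\lambda_{n}\rho^{2}}
\Bigl[P_{n,0}(\hat\theta\neq0)+\lambda_{n}\rho^{2}\,\omega(\rho\mu_{n})\Bigr]^{1/2}.
\]

\begin{theorem}
For every $n$, every measurable $l\geq0$, and every $\theta=-n^{-1/2}s$ with
$\|s\|\leq\rho$,
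\[
E_{n,\theta}\,l\bigl(n^{1/2}(\hat\theta-\theta)\bigr)
\geq\bigl(1-\Delta_{n}(\rho)\bigr)\,l(s).
\]
\end{theorem}

\noindent\textbf{Proof of Theorem 3.1:} Let $b$ denote the expression in square
brackets, and put $c=e^{4I\lambda_{n}\rho^{2}}$, so that
$\Delta_{n}(\rho)=2(bc)^{1/2}$. For $a_{t}=x_{t}^{\prime}\theta$ we have
$\|a\|^{2}\leq\lambda_{n}\rho^{2}$ and $\|a\|_{\infty}\leq\rho\mu_{n}$. Since
$\omega$ is nondecreasing, (\ref{shift}) and (\ref{excess}) give
\[
P_{n,\theta}(\hat\theta\neq0)\leq be^{K}+ce^{-K}\qquad(K\geq0).
\]
It follows that $P_{n,\theta}(\hat\theta\neq0)\leq\Delta_{n}(\rho)$: take
$e^{K}=(c/b)^{1/2}$ if $0<b\leq c$, let $K\rightarrow\infty$ if $b=0$, and note
that $\Delta_{n}(\rho)>1$ if $b>c$. Now apply the inequality in (\ref{risk}).
\hfill$\blacksquare$

\medskip
In the setting of Section 2, $\lambda_{n}$ is bounded and $\mu_{n}\rightarrow0$
(apply the argument for $\|a\|_{\infty}$ in Step 3 to the standard basis
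vectors). For a sparse estimator, therefore, $\Delta_{n}(\rho)\rightarrow0$ for
each $\rho$. Since $\Delta_{n}(\rho)$ depends on neither $l$ nor $s$, this also
gives the versions of the theorem for shrinking balls around the origin and for
losses varying with $n$ that are noted in Leeb and P\"otscher (2008, Section 2).
The regressors may vary with $n$ as well, as long as $\lambda_{n}$ stays bounded
and $\mu_{n}\rightarrow0$.

\section{Conclusion}

The theorem of Leeb and P\"otscher requires only that events which are negligible
at the origin remain negligible at distance of order $n^{-1/2}$. Local asymptotic
normality delivers this by first identifying the limit law of the likelihood
ratio. For the risk of sparse estimators that law is not needed. An integrating
factor, which costs $e^{K}$, and a truncated exponential moment, which gains
$e^{-2K}$, prove the theorem under its original assumptions.

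\section{References}

\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bogachev, V.~I. (2010): \emph{Differentiable Measures and the Malliavin
Calculus}. Providence: American Mathematical Society.

Brown, L.~D. \& M.~G. Low (1996): A constrained risk inequality with applications
to nonparametric functional estimation. \emph{Annals of Statistics} 24,
2524--2535.

Duchi, J.~C. \& F. Ruan (2018): A constrained risk inequality for general losses.
arXiv:1804.08116.

Fan, J. \& R. Li (2001): Variable selection via nonconcave penalized likelihood
and its oracle properties. \emph{Journal of the American Statistical Association}
96, 1348--1360.

Fuk, D.~Kh. \& S.~V. Nagaev (1971): Probability inequalities for sums of
independent random variables. \emph{Theory of Probability and Its Applications}
16, 643--660.

H\'ajek, J. \& Z. \v{S}id\'ak (1967): \emph{Theory of Rank Tests}. New York:
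Academic Press.

Koul, H.~L. \& W. Wang (1984): Local asymptotic normality of randomly censored
linear regression model. \emph{Statistics \& Decisions}, Supplement Issue No.~1,
17--30.

Leeb, H. \& B.~M. P\"otscher (2008): Sparse estimators and the oracle property,
or the return of Hodges' estimator. \emph{Journal of Econometrics} 142, 201--211.
arXiv:0704.1466.

Oosterhoff, J. \& W.~R. van Zwet (1979): A note on contiguity and Hellinger
distance. In: J. Jure\v{c}kov\'a (ed.), \emph{Contributions to Statistics},
157--166. Dordrecht: Reidel.

Scheutzow, M. \& H. von Weizs\"acker (1998): Which moments of a logarithmic
derivative imply quasiinvariance? \emph{Documenta Mathematica} 3, 261--272.

Skorokhod, A.~V. (1974): \emph{Integration in Hilbert Space}. Berlin:
Springer-Verlag.

Wu, X. \& X. Zhou (2016): On Hodges' superefficiency and merits of oracle
property in model selection. arXiv:1608.03081.

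Yang, Y. (2005): Can the strengths of AIC and BIC be shared? A conflict between
model identification and regression estimation. \emph{Biometrika} 92, 937--950.

\endgroup

\end{document}
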